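# Testing Graph Partition Properties in Quasi-Polynomial Time with a Subquadratic Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the General Graph Partition problem of Goldreich, Goldwasser and Ron, one asks whether a graph can be split into $k$ parts whose sizes and pairwise edge counts lie in prescribed intervals. Their tester makes $(k/\epsilon)^{O(k)}$ queries and runs in time doubly exponential in $k$. Shapira and Stagni reduced the sample to $\mathrm{poly}(k/\epsilon)$ vertices, but searching through the partitions of such a sample still takes time exponential in $k$.

We give a non-adaptive tester that runs in time $\exp(O(\epsilon^{-4}\log^2(k/\epsilon)))$ and makes $\mathrm{poly}(1/\epsilon)\cdot k^{2-\Omega(\epsilon^2)}$ queries. It also estimates the distance to the property, and it yields an approximate partition in additional time linear in the number of vertices.

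Both bounds are nearly optimal in $k$. Under the randomized Exponential Time Hypothesis, time $k^{\tilde\Omega(\log k)}$ is necessary. Unconditionally, adaptive testers need $k^{2-O(1/\log(1/\epsilon))}$ queries, and the query complexity of estimating the distance is $k^{2-\epsilon^{\Theta(1)}}$.

# Chapter 1. Introduction

This paper studies the following task, introduced by Goldreich, Goldwasser and Ron [GGR96], when the number of parts is large.

> A list $\Phi$ prescribes an interval for the size of each of $k$ parts, and an interval for the number of edges inside each part and between each two parts. Given $\Phi$ and query access to the adjacency matrix of an $N$-vertex graph $G$, accept if $G$ has a partition that meets these requirements. Reject if more than $\epsilon N^2$ entries must be changed before it has one.

We denote the property by $\mathcal{GP}_\Phi$. Colorability, large cliques, large cuts and small bisections are special cases. The tester for $\mathcal{GP}_\Phi$ and the accompanying partitioning algorithm [GGR96, Theorems 3.11 and 3.12] are the most general algorithmic results of that paper.

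**The relevant parameters.** We consider the number of queries and the running time, as functions of $k$ and $\epsilon$. In [GGR96] the former is $(k/\epsilon)^{O(k)}$, and the latter is exponential in the former.

Shapira and Stagni [SS24] proved that $\mathrm{poly}(k/\epsilon)$ sampled vertices suffice, and that a polynomial dependence on $k$ is necessary (see also the survey [GS25]). Exhaustive search on their sample takes time $\exp(\mathrm{poly}(k/\epsilon))$. We know of no earlier tester for the general problem whose time is subexponential in $k$, or which makes $o(k^2)$ queries, even for fixed $\epsilon$.

## 1.1 Results

Throughout, $k\ge2$, $0<\epsilon\le 1/2$, and $|\Phi|$ is the length of the encoding of $\Phi$. As in [GGR96], we assume that $\Phi$ is feasible and that handling a vertex name takes unit time. To make rounding effects negligible we assume $N\ge Ck^4/\epsilon^2$, for a large absolute constant $C$. Precise definitions appear in Chapter 2.

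**Theorem 1.1** *There is a non-adaptive algorithm that, given $\Phi$, $\epsilon$ and query access to $G$, outputs with probability at least $0.9$ a number within $\epsilon/3$ of $\mathrm{dist}(G,\mathcal{GP}_\Phi)$. In particular, it tests $\mathcal{GP}_\Phi$. Its running time is*
$$\mathrm{poly}(|\Phi|)\cdot\exp\!\big(O(\epsilon^{-4}\log^2(k/\epsilon))\big),$$
*and it makes $\mathrm{poly}(1/\epsilon)\cdot k^{2-\Omega(\epsilon^2)}$ queries.*

The *total violation* of a partition is the sum, over all requirements, of the amount by which the requirement is missed. Here sizes are divided by $N$ and edge counts by $N^2$.

**Theorem 1.2** *There is an algorithm that, with probability at least $0.9$, outputs a partition of $G$ whose total violation is at most $\mathrm{dist}(G,\mathcal{GP}_\Phi)+\epsilon$. Its running time is*
$$\mathrm{poly}(|\Phi|)\cdot\exp\!\big(O(\epsilon^{-4}\log^2(k/\epsilon))\big)+O(\epsilon^{-2}\log k)\cdot N .$$

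The exponent of $k$ in the query bound tends to $2$ as $\epsilon$ tends to $0$. This is unavoidable.

**Theorem 1.3** *Let $\epsilon>0$ be sufficiently small, and let $k\equiv1\pmod 4$ be a prime that is sufficiently large in terms of $\epsilon$. Each of the following holds for infinitely many $N$, even for adaptive algorithms with two-sided error.*

1. *For some $\Phi$ with $k$ parts, testing $\mathcal{GP}_\Phi$ requires $k^{2-O(1/\log(1/\epsilon))}$ queries.*
2. *For some $\Phi$ with $k$ parts, estimating $\mathrm{dist}(G,\mathcal{GP}_\Phi)$ to within $\epsilon$ requires $k^{2-O(\epsilon^{2/5})}$ queries.*

Thus every fixed $\epsilon$ admits an exponent below $2$, yet no tester makes $f(\epsilon)\cdot k^{1.99}$ queries, for any function $f$. For fixed $\epsilon$ the running time is $\mathrm{poly}(|\Phi|)\cdot k^{O(\log k)}$, and this too is nearly optimal.

**Theorem 1.4** *Assume the randomized Exponential Time Hypothesis. For some constant $\epsilon>0$, every tester that receives $\Phi$ as input requires time $k^{\tilde\Omega(\log k)}$, even when $|\Phi|=\mathrm{poly}(k)$.*

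**Techniques.** We first pass to a sample of $n=\tilde O(k/\epsilon^4)$ vertices. On the sample, we let the two endpoints of an edge be classified by two different fractional partitions $X$ and $Y$. The violation is then convex in each of them.

For fixed $Y$, this convex function of $X$ has a short approximate description. It consists of $O(\epsilon^{-2}\log n)$ random parts of $Y$, each represented by $t=O(\epsilon^{-2})$ of its vertices. We guess the description of an optimal $Y$, and recover a good partition from it by a short sequence of linear programs.

A description requires $t$ vertices from the same part. Random sets of about $n^{1-1/t}$ vertices already contain such tuples, so only their rows of the adjacency matrix need to be read. The lower bound shows that finding such collisions is necessary. It hides tuples behind the automorphisms of a Paley graph.

## 1.2 Other Related Work

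**Partition properties.** Nakar and Ron [NR18] added constraints on relative densities, which we do not treat. For the hereditary partition properties, better sample bounds are due to Fiat and Ron [FR21] and to Blais and Seth [BS24]. The bound of [FR21] is polylogarithmic in $k$. For Max-Cut, the optimal sample size $\Theta(\epsilon^{-2})$ was recently established [BK26, BW26]; see also [He26]. We do not improve on these special cases. Our gain is in the dependence on $k$ for the general problem.

**Approximation in dense graphs.** Guessing a small sample of an optimal solution and then solving a linear program is the method of Arora, Karger and Karpinski [AKK95]. It gives quasi-polynomial approximation schemes for dense assignment problems [AFK96]. Related ideas handle dense subgraphs [Bar15] and bounded-degree polynomials [BCCF26]. These are the closest algorithmic precedents. The additional difficulties here are that the objective is a sum of $k^2$ non-smooth terms, that the part sizes are variables, and that most of the sample may not be read.

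**Borrowed ideas.** Our reduction to a sample is a statement of the kind first proved in [SS24], and we use it only as a tool. Its proof is the boosting form of weak regularity [FK99, TTV09], followed by a standard sample-compression argument. Carenini and Seth [CS26] also combine boosting with sampling. Averaging $O(1/\epsilon)$ solutions parallels the division into $O(1/\epsilon)$ stages in [GGR96]. Reading a few rows against many columns appears in isomorphism testing [FM08]. Theorem 1.4 is a short consequence of the main theorem of [BKRW17].

# Chapter 2. Definitions and Observations

## 2.1 Definitions

A graph is a symmetric function $G:V\times V\to\{0,1\}$ with zero diagonal, and $N=|V|$. The distance between two graphs is the fraction of the $N^2$ entries on which they differ. We write $e(S,S')=\sum_{u\in S,v\in S'}G(u,v)$. The norm $\|\cdot\|$ is the entrywise $\ell_1$ norm, and $d(y,I)$ is the $\ell_1$ distance from a point $y$ to a set $I$.

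The list $\Phi$ consists of rational subintervals of $[0,1]$: an interval $[\rho_i^{\rm lb},\rho_i^{\rm ub}]$ for each $i\in[k]$, and an interval $I_{ij}=I_{ji}$ with left endpoint $L_{ij}$ for each $i,j\in[k]$. (For $i\ne j$, the parameters of [GGR96] count both directions and are twice ours.) A part that must be empty can be dropped, so we assume $\rho_i^{\rm ub}>0$. The set of *admissible size vectors* is
$$A=\Big\{a\in\mathbb R^k:\ \sum_i a_i=1,\quad \rho_i^{\rm lb}\le a_i\le\rho_i^{\rm ub},\quad a_ia_j\ge L_{ij}\ \text{ for all } i,j\Big\}.$$
Feasibility of $\Phi$ means that $A\neq\emptyset$. It implies $\sum_{i,j}L_{ij}\le1$.

Some convention is needed to avoid divisibility problems. In [GGR96], up to $k-1$ vertices may be split among parts. The following convention covers that allowance, as well as the integrality of edge counts.

**Definition 2.1** *A graph is in $\mathcal{GP}_\Phi$ if there are a partition $(V_1,\dots,V_k)$ and a vector $a\in A$ such that, for all $i,j$,*
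$$\big||V_i|-a_iN\big|\le k\qquad\text{and}\qquad d\big(e(V_i,V_j)/N^2,\,I_{ij}\big)\le 3k/N .$$

A *fractional partition* is a tuple $X=(X_1,\dots,X_k)$ of non-negative functions on $V$ that sum to $1$ at every vertex. With $u,v$ independent and uniform in $V$, define
$$a_i(X)=\mathbb E\,X_i(v),\qquad D_{ij}(X,Y)=\mathbb E\,[X_i(u)G(u,v)Y_j(v)],$$
$$\mathrm{viol}(X,Y)=\sum_{i,j}d\big(D_{ij}(X,Y),I_{ij}\big).$$
The function $\mathrm{viol}$ is symmetric, convex in each argument, and at most $2$. We also define
$$\mathrm{prof}(X)=\big(a(X),D(X,X)\big),\qquad \mathrm{cost}(X)=\mathrm{viol}(X,X)+2\,d(a(X),A),$$
$$\Delta(G)=\min\{\mathrm{viol}(X,X):a(X)\in A\}.$$
A subscript indicates the graph when needed. The cost is a $2$-Lipschitz function of the profile, and it is at least the total violation.

## 2.2 Fractional Partitions and Distance

**Lemma 2.2** $\Delta(G)=\min_X\mathrm{cost}(X)$.

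**Proof:** Clearly $\min_X\mathrm{cost}(X)\le\Delta(G)$. Conversely, given $X$, let $a\in A$ be closest to $a(X)$. Scale down each $X_i$ with $a_i(X)>a_i$ so that its mean becomes $a_i$. At every vertex, distribute the released mass among the other parts in proportion to $a_i-a_i(X)$.

The resulting $X'$ has $a(X')=a$ and $\mathbb E\|X(v)-X'(v)\|=\|a(X)-a\|$. Replacing one argument at a time gives $\|D(X,X)-D(X',X')\|\le2\|a(X)-a\|$. Hence $\mathrm{viol}(X',X')\le\mathrm{cost}(X)$. ∎

**Lemma 2.3** *Let $N\ge k^2$.*

1. *Suppose each vertex $v$ independently joins part $i$ with probability $X_i(v)$. The expected distance between the resulting profile and $\mathrm{prof}(X)$ is $O(k^2/\sqrt N)$.*
2. $|\mathrm{dist}(G,\mathcal{GP}_\Phi)-\Delta(G)|=O(k^2/\sqrt N)$.

**Proof:** Each entry of the rounded profile has the correct expectation, since $G$ has zero diagonal. One vertex affects the entry by at most $2/N$, so its variance is $O(1/N)$. Item 1 follows.

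Let $G'\in\mathcal{GP}_\Phi$. Its partition has cost at most $5k^3/N$ in $G'$, and hence at most $\mathrm{dist}(G,G')+5k^3/N$ in $G$. By Lemma 2.2, this gives one direction of Item 2.

For the other direction, let $X$ attain $\Delta(G)$. Round it by Item 1, and move $O(k^2\sqrt N)$ vertices so that each $|V_i|$ is within $1$ of $a_i(X)N$. Altogether the profile changes by $O(k^2/\sqrt N)$. The block $V_i\times V_j$ now has room for at least $|V_i||V_j|-N\ge L_{ij}N^2-3N$ ones. So we can add or delete edges in each block until Definition 2.1 holds. This changes at most $(\Delta(G)+O(k^2/\sqrt N))N^2$ entries. ∎

## 2.3 Probabilistic Tools

We use the following standard facts [BLM13, LT91]. Below, $\varsigma_1,\dots,\varsigma_m$ are independent uniform signs.

- **Bounded differences.** If changing one of $m$ independent variables changes $F$ by at most $c$, then $\Pr[F>\mathbb EF+\lambda]\le\exp(-2\lambda^2/(mc^2))$.
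- **Symmetrization.** For i.i.d. $z_1,\dots,z_m$ and a class of bounded functions $\phi$,
$$\mathbb E\sup_\phi\Big|\sum_l(\phi(z_l)-\mathbb E\phi)\Big|\le2\,\mathbb E\sup_\phi\Big|\sum_l\varsigma_l\phi(z_l)\Big|.$$
- **Contraction** [LT91, Theorem 4.12]. If each $\phi_l$ is $1$-Lipschitz with $\phi_l(0)=0$, and $S\subset\mathbb R^m$ is bounded, then
$$\mathbb E\sup_{y\in S}\Big|\sum_l\varsigma_l\phi_l(y_l)\Big|\le2\,\mathbb E\sup_{y\in S}\Big|\sum_l\varsigma_ly_l\Big|.$$
- **Maximal inequality.** For $g_1,\dots,g_m\in[0,1]^n$, we have $\mathbb E\|\sum_l\varsigma_lg_l\|_\infty\le\sqrt{2m\ln(2n)}$.

# Chapter 3. Testing General Partition Properties

In this chapter we prove Theorems 1.1 and 1.2. For a sufficiently large absolute constant $C_0$, set
$$\delta=\frac1{\lceil100/\epsilon\rceil},\qquad \ell=\frac1\delta,\qquad t=\frac1{\delta^2},\qquad T=\Big\lceil\frac{4\ln k}{\delta^2}\Big\rceil,\qquad n=\Big\lceil\frac{C_0\,k\ln(k/\delta)}{\delta^4}\Big\rceil .$$

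## 3.1 High Level Description

Let $X^*$ be an optimal fractional partition, of value $\Delta$. Suppose for the moment that we know $\Delta$ and the convex function $\mathrm{viol}(\cdot,X^*)$, although we do not know $X^*$ itself. Choose $X^1,\dots,X^\ell$ in turn, with admissible sizes, subject to
$$\mathrm{viol}(X^s,X^*)\le\Delta\qquad\text{and}\qquad \mathrm{viol}(X^s,X^r)\le\Delta\ \text{ for all } r<s.$$
These constraints are convex in $X^s$. They can always be met, because by symmetry $X^*$ itself meets them.

We have no control over $\mathrm{viol}(X^s,X^s)$. However, these diagonal terms have total weight only $1/\ell$ in the average $\bar X$ of the $X^s$. Therefore $\mathrm{viol}(\bar X,\bar X)\le\Delta+2/\ell$.

**Organization.** Section 3.2 replaces $G$ by an $n$-vertex sample. Section 3.3 replaces $A$ by a polytope. Section 3.4 approximates the functions $\mathrm{viol}(\cdot,Y)$ by *sketches*, which are short enough to guess and involve few rows. Section 3.5 presents and analyzes the algorithm.

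## 3.2 Reduction to a Sample

Choose $v_1,\dots,v_n\in V$ independently and uniformly. Let $H$ be the graph on $[n]$ given by $H(x,y)=G(v_x,v_y)$. A fractional partition $X$ of $G$ induces one of $H$, namely $x\mapsto X(v_x)$, which we also denote by $X$.

**Definition 3.1** (rules): *A* rule *is a sequence of $T$ pairs $(u_l,\sigma_l)$, with $u_l\in[n]$ and $\sigma_l:[k]\times\{0,1\}\to\{-1,0,1\}$. It defines the fractional partition $R$ of $G$ in which*
$$R_i(v)\ \text{ is proportional to }\ \prod_{l=1}^T\Big(1+\tfrac\delta2\,\sigma_l\big(i,G(v_{u_l},v)\big)\Big).$$

**Lemma 3.2** *For every fractional partition $Y$ of $H$ there is a rule $R$ with $\|\mathrm{prof}_H(R)-\mathrm{prof}_H(Y)\|\le3\delta$. It can be found in polynomial time from $H$ and $Y$.*

**Proof:** Start with the empty sequence, so that $R_i\equiv1/k$. As long as some pair $(u,\sigma)$ satisfies
$$\mathbb E_{x\in[n]}\sum_i\big(Y_i(x)-R_i(x)\big)\,\sigma(i,H(u,x))>\delta,\tag{3.1}$$
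append it. For a given $u$ the left side is linear in $\sigma$, so the best $\sigma$ is found by taking signs.

Consider the potential $\mathbb E_x\sum_iY_i(x)\ln(1/R_i(x))$. It is non-negative and starts at $\ln k$. Write $\tau_i=\sigma(i,H(u,x))$, and recall that $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$. Appending the pair changes the contribution of $x$ by
$$\ln\Big(1+\tfrac\delta2\sum_iR_i\tau_i\Big)-\sum_iY_i\ln\big(1+\tfrac\delta2\tau_i\big)\le-\tfrac\delta2\sum_i(Y_i-R_i)\tau_i+\tfrac{\delta^2}4 .$$
So the potential drops by more than $\delta^2/4$, and there are at most $T$ steps. Pad the sequence with pairs having $\sigma=0$.

Now (3.1) fails for every pair. Taking $\sigma(i,c)=\pm1$, with signs depending only on $i$, gives $\|a(Y)-a(R)\|\le\delta$. Taking $\sigma(i,c)=\pm c$ gives
$$\sum_i\big|\mathbb E_x[(Y_i(x)-R_i(x))H(u,x)]\big|\le\delta\qquad\text{for every }u.$$
Averaging over $u$, we get $\|D(Y,Z)-D(R,Z)\|\le\delta$ for every fractional partition $Z$. Apply this with $Z=Y$, and in transposed form with $Z=R$. It follows that $\|D(Y,Y)-D(R,R)\|\le2\delta$. ∎

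**Lemma 3.3** *Fix a fractional partition $X$ of $G$. Replacing one sampled vertex changes $\mathrm{prof}_H(X)$ by at most $6/n$, and*
$$\Pr\big[\|\mathrm{prof}_H(X)-\mathrm{prof}_G(X)\|>8\sqrt{k/n}+\delta\big]\le e^{-\delta^2n/18}.$$

**Proof:** One sampled vertex changes the size vector by at most $2/n$, and the matrix $D$ by at most $4/n$. By bounded differences, it suffices to bound the expected distance by $8\sqrt{k/n}$.

Let $a=a(X)$ in $G$. The sizes contribute at most $\sum_i\sqrt{a_i/n}\le\sqrt{k/n}$. The $(i,j)$ entry of the sampled matrix is
$$n^{-2}\sum_{x\ne y}X_i(v_x)G(v_x,v_y)X_j(v_y),$$
and its mean is $(1-1/n)D_{ij}(X,X)$.

Terms with disjoint indices are independent. At most $4n^3$ ordered pairs of terms share exactly one index, and each has expected product at most $a_ia_j(a_i+a_j)$. At most $2n^2$ pairs share both indices, and each has expected product at most $a_ia_j$. The variance of the entry is therefore at most $4a_ia_j(a_i+a_j)/n+2a_ia_j/n^2$.

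Summing the standard deviations and biases over $i,j$ gives at most $4\sqrt{k/n}+(\sqrt2k+1)/n\le7\sqrt{k/n}$. ∎

**Corollary 3.4** *With probability at least $0.98$, both of the following hold.*

1. $\Delta(H)\le\Delta(G)+6\delta$.
2. *For every fractional partition $Y$ of $H$, the rule $R$ of Lemma 3.2 satisfies $\mathrm{cost}_G(R)\le\mathrm{cost}_H(Y)+12\delta$.*

**Proof:** Our choice of $n$ ensures that $8\sqrt{k/n}\le\delta$ and $6T/n\le\delta$. Item 1 follows from Lemma 2.2 and from Lemma 3.3 applied to an optimal partition of $G$.

Next, fix the pairs $(u_l,\sigma_l)$ of a rule, and condition on the vertices $v_{u_l}$. This fixes $R$ as a fractional partition of $G$. Keeping $R$ fixed, resample these at most $T$ vertices. Doing so changes $\mathrm{prof}_H(R)$ by at most $\delta$, and produces a sample independent of $R$. Hence $\|\mathrm{prof}_H(R)-\mathrm{prof}_G(R)\|\le3\delta$, except with probability $e^{-\delta^2n/18}$.

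There are $(n9^k)^T$ rules, and $((n9^k)^T+1)e^{-\delta^2n/18}\le0.02$ when $C_0$ is large. Item 2 follows from Lemma 3.2, since the cost is $2$-Lipschitz in the profile. ∎

From here through Lemma 3.9, the graph $H$ is fixed and all quantities refer to it.

## 3.3 Linearizing the Size Constraints

Define
$$\Gamma_i=\big\{\min(\rho_i^{\rm ub},\,h\delta^2/k):h=1,\dots,k/\delta^2\big\},$$
$$K_{ij}=\mathrm{conv}\{(\alpha,\beta)\in\Gamma_i\times\Gamma_j:\alpha\beta\ge L_{ij}\}.$$
Let $\mathcal K$ be the set of pairs $(X,b)$, where $X$ is a fractional partition and $b\in\mathbb R^k$ satisfies
$$b_i\ge\max(a_i(X),\rho_i^{\rm lb}),\qquad\sum_ib_i\le1+\delta^2,\qquad(b_i,b_j)\in K_{ij}\quad\text{for all } i,j.$$
With variables for the convex combinations, $\mathcal K$ is described by $\mathrm{poly}(n)$ linear constraints. The region $\{\alpha,\beta\ge0:\alpha\beta\ge L\}$ is convex. Hence every $(X,b)\in\mathcal K$ satisfies
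$$0<b_i\le\rho_i^{\rm ub}\qquad\text{and}\qquad b_ib_j\ge L_{ij}.\tag{3.2}$$

**Lemma 3.5**

1. *If $a(X)\in A$, then $(X,b)\in\mathcal K$ for some $b\in\prod_i\Gamma_i$.*
2. *If $(X,b)\in\mathcal K$, then $d(a(X),A)\le4\delta$.*

**Proof:** For Item 1, round each $a_i(X)$ up to an element of $\Gamma_i$, increasing it by at most $\delta^2/k$.

For Item 2, write $\sum_ib_i=1+\zeta$, so that $\|b-a(X)\|=\zeta\le\delta^2$. It suffices to show $d(b,A)\le3\delta$. Fix $y\in A$ and let $h=\sum_i(\sqrt{b_i}-\sqrt{y_i})^2$. If $h\le\zeta$, then Cauchy–Schwarz gives $\|b-y\|\le\sqrt{2(2+\zeta)h}\le3\delta$.

Otherwise, put
$$c_i=\sqrt{b_iy_i},\qquad\lambda=\frac{2\zeta}{\zeta+h}\le1,\qquad z=(1-\lambda)b+\lambda c.$$
Both $b$ and $c$ satisfy all the inequalities in the definition of $A$. By convexity, so does $z$. Since $\sum_ic_i=1+(\zeta-h)/2$, we have $\sum_iz_i=1$, and so $z\in A$. Finally, Cauchy–Schwarz gives $\|z-b\|\le\lambda\sqrt{2h}\le\sqrt{2\zeta}\le3\delta$. ∎

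## 3.4 Sketches

A *probe* is a tuple $z=(j,\beta,u_1,\dots,u_t)$ with $j\in[k]$, $\beta>0$ and $u_s\in[n]$. Writing $\langle\psi,g\rangle=\mathbb E_{x\in[n]}\psi(x)g(x)$, we associate with it the functions
$$g_z(x)=\frac1t\sum_{s=1}^tH(u_s,x),\qquad f_z(X)=\sum_{i=1}^kd\big(\langle X_i,g_z\rangle,\ I_{ij}/\beta\big).$$
The function $f_z$ is convex and piecewise linear, and it depends on only $t$ rows of $H$. We also allow a *null* probe, for which $g_z$ and all the summands of $f_z$ are zero.

Fix $(Y,b)\in\mathcal K$ for the rest of this section, and put $c_j=a_j(Y)$. Define a distribution $\pi$ on probes as follows. Choose $j$ with probability $c_j$ and set $\beta=b_j$. Then choose $u_1,\dots,u_t$ independently from the distribution $\pi_j(x)=Y_j(x)/(nc_j)$.

Under $\pi$, each $u_s$ by itself is uniform in $[n]$. By (3.2) we have $L_{ij}/b_j\le b_i$, and so
$$0\le d(y,I_{ij}/b_j)\le y+b_i\qquad\text{for all }y\ge0.\tag{3.3}$$
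In particular, $0\le f_z(X)\le3$ on the support of $\pi$.

**Lemma 3.6** *For every $X$, we have $|\mathbb E_{z\sim\pi}f_z(X)-\mathrm{viol}(X,Y)|\le\delta$.*

**Proof:** Let $a=a(X)$ and $y_{ij}=D_{ij}(X,Y)/c_j\in[0,a_i]$, with $y_{ij}=0$ if $c_j=0$. Given $j$, the quantity $\langle X_i,g_z\rangle$ is an average of $t$ independent variables in $[0,a_i]$ with mean $y_{ij}$. Its standard deviation is at most $\delta a_i/2$. Hence $\mathbb E_\pi f_z(X)$ is within $\delta/2$ of $\sum_{i,j}c_j\,d(y_{ij},I_{ij}/b_j)$.

Using (3.3) and the identity $b_j\,d(y,I/b_j)=d(b_jy,I)$, we get
$$\big|c_j\,d(y_{ij},I_{ij}/b_j)-d(c_jy_{ij},I_{ij})\big|\le(b_j-c_j)(2a_i+b_i).$$
The sum of the right side over $i,j$ is at most $4\delta^2\le\delta/2$. ∎

Sampling from $\pi$ may call for any row of $H$, and the algorithm will consider very many partitions $Y$. We therefore confine the probes to a set of rows that is chosen in advance.

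A *pool* is a tuple $U=(U_1,\dots,U_t)$ of independent uniformly random $q$-subsets of $[n]$, where
$$q=\min\big(n,\lceil3n^{1-1/t}\rceil\big).$$
A probe *lies in* $U$ if $u_s\in U_s$ for all $s$. To *draw from $U$* means to sample from $\pi$ conditioned on lying in $U$, or to take the null probe if that event has probability zero. This is easy to do. Choose $j$ with probability proportional to $c_j\prod_s\pi_j(U_s)$, and then choose each $u_s$ from $\pi_j$ conditioned on $U_s$.

**Lemma 3.7** *If $z$ is drawn from a random pool, then $|\mathbb Ef_z(X)-\mathrm{viol}(X,Y)|\le4\delta$ for every $X$. The expectation is over both the pool and the draw.*

**Proof:** Let $p=q/n$ and $W=p^{-t}\Pr_{z\sim\pi}[z\text{ lies in }U]$. Then $\mathbb E_UW=1$. We claim that $\mathrm{Var}\,W\le\delta^2$.

If $q=n$ then $W=1$. Otherwise $p^t\ge3^t/n$. Two distinct vertices both belong to $U_s$ with probability at most $p^2$. So, for independent $z,z'\sim\pi$,
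$$\mathbb EW^2\le\mathbb E\,p^{-|\{s:\,u_s=u'_s\}|}\le1+p^{-t}\cdot\frac tn\le1+\frac t{3^t}\le1+\delta^2 .$$
The second inequality uses the fact that each $u_s$ is uniform.

Let $F(U)\in[0,3]$ be the expectation of $f_z(X)$ for a draw from $U$. Every probe lies in $U$ with probability $p^t$, so $\mathbb E_U[WF]=\mathbb E_\pi f_z(X)$. Hence
$$|\mathbb E_UF-\mathbb E_\pi f_z(X)|\le3\,\mathbb E|1-W|\le3\delta .$$
Now apply Lemma 3.6. ∎

A *sketch of $(Y,b)$ of length $m$* is a function $f=\frac1m\sum_{l=1}^mf_{z_l}$, where $z_1,\dots,z_m$ are drawn independently from $m$ independent pools. It is *accurate* if
$$|f(X)-\mathrm{viol}(X,Y)|\le8\delta\qquad\text{for every fractional partition }X.$$
Although $X$ ranges over a set of dimension about $kn$, a logarithmic length suffices. The reason is that the $k$ parts of $X$ can be treated one at a time.

**Lemma 3.8** *If $m\ge128\delta^{-2}\ln(2n)$, then a sketch of length $m$ is accurate with probability at least $1-k^2e^{-\delta^2m/2}$.*

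**Proof:** The probes $z_l$ are i.i.d. Fix $i\in[k]$ and $\alpha\in\{1/k,2/k,\dots,1\}$. Let $\psi$ range over the non-negative functions on $[n]$ of mean at most $\alpha$. Define $\phi_\psi(z)=d(\langle\psi,g_z\rangle,I_{ij}/b_j)$, with value $0$ on the null probe, and let
$$E_{i,\alpha}=\sup_\psi\Big|\frac1m\sum_l\phi_\psi(z_l)-\mathbb E\phi_\psi\Big|.$$

As a function of $\langle\psi,g_z\rangle$, the value $\phi_\psi(z)$ is $1$-Lipschitz, and at zero it lies in $[0,b_i]$. We symmetrize, separate off the value at zero, and apply contraction. Since $|\langle\psi,g\rangle|\le\alpha\|g\|_\infty$, this gives
$$\mathbb EE_{i,\alpha}\le\frac{2b_i}{\sqrt m}+\frac{4\alpha}m\,\mathbb E\Big\|\sum_l\varsigma_lg_{z_l}\Big\|_\infty\le\frac{2b_i}{\sqrt m}+4\alpha\sqrt{\frac{2\ln(2n)}m}\le\frac\delta2(\alpha+b_i).$$
By (3.3), one probe changes $E_{i,\alpha}$ by at most $(\alpha+b_i)/m$. So $E_{i,\alpha}\le\delta(\alpha+b_i)$, except with probability $e^{-\delta^2m/2}$.

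Suppose this bound holds for all $k^2$ pairs $(i,\alpha)$. Given $X$, let $\alpha_i$ be the least positive multiple of $1/k$ that is at least $a_i(X)$. Then $\sum_i\alpha_i\le2$, and
$$|f(X)-\mathbb Ef_z(X)|\le\delta\sum_i(\alpha_i+b_i)\le4\delta.$$
Lemma 3.7 completes the proof. ∎

## 3.5 The Algorithm

Set
$$m_0=\lceil128\delta^{-2}\ln(2n)\rceil,\qquad M=n^{(t+2)m_0},\qquad m_1=m_0+\lceil2\delta^{-2}\ln(100\ell k^2M)\rceil .$$

> **Distance Estimation Algorithm**
>
> 1. Sample $v_1,\dots,v_n$, thereby defining $H$.
> 2. Choose batches $\mathcal B_0,\dots,\mathcal B_\ell$ of independent pools. Batch $\mathcal B_0$ has $m_0$ pools, and every other batch has $m_1$ pools. Query $H(u,x)$ for every $u$ that occurs in a pool and every $x\in[n]$.
> 3. A *guess* selects, for each pool of $\mathcal B_0$, either the null probe or a probe $(j,\beta,u_1,\dots,u_t)$ that lies in the pool and has $\beta\in\Gamma_j$. For each guess, let $f_0$ be the average of its functions $f_z$, and do the following for $s=1,\dots,\ell$.
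>    - (a) Find $(X^s,b^s)\in\mathcal K$ that minimizes $\max\{f_0(X)+16\delta,\ f_1(X),\dots,f_{s-1}(X)\}$. Let $w_s$ be the minimum.
>    - (b) Draw a sketch $f_s$ of $(X^s,b^s)$ from the pools of $\mathcal B_s$.
> 4. Take the guess with the smallest $w_\ell$. Output $w=w_\ell$, and record $\bar X=\frac1\ell\sum_sX^s$.

Each pool of $\mathcal B_0$ offers at most $1+(k^2/\delta^2)n^t\le n^{t+2}$ choices, so there are at most $M$ guesses. The offset $16\delta$ in Step 3(a) prevents errors from accumulating over the $\ell$ stages.

**Lemma 3.9** *With probability at least $0.98$ over Steps 2 and 3,*
$$w\le\Delta(H)+24\delta\qquad\text{and}\qquad\mathrm{cost}_H(\bar X)\le w+18\delta.$$

**Proof:** Let $X^*$ attain $\Delta(H)$, and let $b^*$ be as in Item 1 of Lemma 3.5. Any sketch of $(X^*,b^*)$ drawn from $\mathcal B_0$ arises from one of the guesses. By Lemma 3.8, with probability at least $0.99$ some guess gives an accurate sketch of $(X^*,b^*)$. We call that guess *correct*.

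Now fix $\mathcal B_0$, a guess, and a stage $s$. The pair $(X^s,b^s)$ is independent of $\mathcal B_s$. So $f_s$ is accurate except with probability $k^2e^{-\delta^2m_1/2}\le1/(100\ell M)$. With probability at least $0.99$, all the sketches drawn in Step 3(b), for all guesses, are accurate. Assume that both events occur.

*The bound on $w$.* For the correct guess, we show by induction that $w_s\le\Delta(H)+24\delta$. By accuracy, $f_0(X^*)+16\delta\le\Delta(H)+24\delta$. For $r<s$, the induction hypothesis gives $f_0(X^r)\le\Delta(H)+8\delta$. By accuracy and symmetry,
$$f_r(X^*)\le\mathrm{viol}(X^*,X^r)+8\delta=\mathrm{viol}(X^r,X^*)+8\delta\le f_0(X^r)+16\delta\le\Delta(H)+24\delta.$$
Thus $(X^*,b^*)$ witnesses the bound on $w_s$.

*The bound on the cost.* Consider the guess chosen in Step 4, whether or not it is correct. We have $0\le w_1\le\dots\le w_\ell=w$. Hence, for $1\le r<s$,
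$$\mathrm{viol}(X^s,X^r)\le f_r(X^s)+8\delta\le w+8\delta.$$
By symmetry and by convexity in each argument,
$$\mathrm{viol}(\bar X,\bar X)\le\ell^{-2}\sum_{r,s}\mathrm{viol}(X^r,X^s)\le w+8\delta+2/\ell=w+10\delta.$$
Since $\mathcal K$ is convex, Lemma 3.5 gives $d(a(\bar X),A)\le4\delta$. ∎

### Proof of Theorem 1.1

**Correctness.** With probability at least $0.96$, the conclusions of Corollary 3.4 and Lemma 3.9 both hold. Let $R$ be the rule that Lemma 3.2 associates with $\bar X$. Then
$$\Delta(G)\le\mathrm{cost}_G(R)\le w+30\delta\qquad\text{and}\qquad w\le\Delta(G)+30\delta.\tag{3.4}$$
By Lemma 2.3 and our assumption on $N$, we have $|\Delta(G)-\mathrm{dist}(G,\mathcal{GP}_\Phi)|\le\delta$. So $w$ is within $31\delta\le\epsilon/3$ of the distance. The tester accepts if and only if $w\le\epsilon/2$.

**Queries.** All queries are made in Step 2, and they are non-adaptive. Since $m_1=O(\delta^{-6}\log^2n)$, their number is at most
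$$(m_0+\ell m_1)\,t\,q\,n=O\big(\delta^{-9}n^{2-\delta^2}\log^2n\big)=\mathrm{poly}(1/\delta)\cdot k^{2-\delta^2}\log^4k.$$
As $\ln k\le8\delta^{-2}k^{\delta^2/8}$, this is at most $\mathrm{poly}(1/\epsilon)\cdot k^{2-\delta^2/2}$.

**Time.** There are at most $M=\exp(O(\epsilon^{-4}\log^2(k/\epsilon)))$ guesses. The distance from an interval is a maximum of three affine functions. So Step 3(a) is a linear program with $\mathrm{poly}(n)$ variables and constraints.

If we take basic optimal solutions, the bit-length of the numbers grows by a factor of at most $\mathrm{poly}(n)$ per stage. The draws in Step 3(b) come from explicit rational distributions, and can be implemented with total error probability below $0.01$. Each guess thus takes time $\mathrm{poly}(|\Phi|)\cdot n^{O(\ell)}$, and the total is within the stated bound. ∎

### Proof of Theorem 1.2

Run the algorithm, read the rest of $H$, and compute the rule $R$ for $\bar X$. By (3.4), $\mathrm{cost}_G(R)\le\Delta(G)+60\delta$.

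The distribution $R(v)$ depends only on the $T$ bits $G(v_{u_l},v)$. Tabulate it for all $2^T=k^{O(1/\epsilon^2)}$ patterns, approximating each probability to within $\delta/(6k)$. This changes the cost by at most $\delta$.

For each vertex, read its $T$ bits and sample its part from the table. This takes $O(T+\log k)$ steps per vertex. By Lemma 2.3 and Markov's inequality, the rounding adds at most $\delta$ to the cost with probability at least $0.99$. The total violation is then at most $\mathrm{dist}(G,\mathcal{GP}_\Phi)+63\delta$. ∎

# Chapter 4. Limitations

## 4.1 Nearly Quadratically Many Queries Are Necessary

Fix integers $r>\theta\ge1$ such that $S\sim\mathrm{Bin}(r,1/2)$ satisfies $\Pr[S<\theta]\le1/80$. Let
$$\mu_0=\mathbb E(\theta-S)_+,\qquad\mu_1=\mathbb E\big[(\theta-S)_+\mid S\equiv\theta\bmod 2\big].$$
Conditioning on the parity multiplies probabilities by $1+(-1)^{\theta-S}$. Also, $\sum_{j<\theta}(-1)^j(\theta-j)\binom rj$ is the coefficient of $x^{\theta-1}$ in $(1-x)^{r-2}$. Therefore
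$$\mu_0-\mu_1=2^{-r}\binom{r-2}{\theta-1}.\tag{4.1}$$
In this section, $o(1)$ refers to $k\to\infty$ with $r$ and $\theta$ fixed, and $N\ge k^5$ is a multiple of $rk$.

**The property.** Let $k\equiv1\pmod4$ be prime, and identify $[k]$ with $\mathbb F_k$. The Paley graph $P$ joins $x$ and $y$ when $x-y$ is a non-zero square. We use three standard facts about it.

- **(P1)** It is $(k-1)/2$-regular, and the matrix with entries $P(x,y)-1/2$ has operator norm at most $\sqrt k$.
- **(P2)** Any two distinct rows differ in at least $(k-1)/2\ge2k/5$ positions.
- **(P3)** The maps $x\mapsto\alpha x+\beta$, with $\alpha$ a non-zero square, form a group of automorphisms that is transitive on edges.

Let $\Phi$ require every part to have size exactly $1/k$, and set
$$I_{ij}=\{0\}\ \text{ if }P(i,j)=0,\qquad I_{ij}=\big[\theta/(rk)^2,\,1\big]\ \text{ if }P(i,j)=1.$$

**The graphs.** Let $Z=(Z_1,\dots,Z_r)$ be graphs on $\mathbb F_k$. The graph $G_Z$ consists of $rk$ equal *clouds* of vertices, indexed by $(s,x)\in[r]\times\mathbb F_k$. Clouds $(s,x)$ and $(s,y)$ are completely joined if $P(x,y)Z_s(x,y)=1$. There are no other edges.

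For a tuple $g=(g_1,\dots,g_r)$ of permutations of $\mathbb F_k$, let
$$S^g_{ij}=\sum_{s=1}^rZ_s\big(g_s(i),g_s(j)\big).$$
We consider two distributions on $Z$.

- Under $\mathcal D_0$, the bits $Z_s(x,y)$, one for each $s$ and each unordered pair, are independent and uniform.
- Under $\mathcal D_1$, we first choose $g_1,\dots,g_r$ independently and uniformly from the group in (P3). We then condition $\mathcal D_0$ on $S^g_{ij}\equiv\theta\pmod2$ for every edge $ij$ of $P$.

**Lemma 4.1** *Under $\mathcal D_1$, with probability $1-o(1)$ we have $\Delta(G_Z)\le\mu_1/(2r^2)+o(1)$. If $\theta=1$, then $G_Z\in\mathcal{GP}_\Phi$ always.*

**Proof:** Let $V_i$ be the union of the clouds $(s,g_s(i))$, over $s\in[r]$. Then $e(V_i,V_j)/N^2=P(i,j)S^g_{ij}/(rk)^2$. So the violation is $(rk)^{-2}\sum_{i,j}P(i,j)(\theta-S^g_{ij})_+$.

Given $g$, the terms for distinct edges are independent and have mean $\mu_1$. This proves the first claim. If $\theta=1$, then $S^g_{ij}$ is odd on every edge, and all terms vanish. ∎

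Under $\mathcal D_0$ we must rule out every partition, including those that mix many clouds in one part. We show that mixing costs more on the non-edges of $P$ than it can save on the edges.

**Lemma 4.2** *Under $\mathcal D_0$, with probability $1-o(1)$ we have $\Delta(G_Z)\ge\mu_0/(2r^2)-o(1)$.*

**Proof:** Let $\eta=k^{-1/3}$ and $B^g_{ij}=P(i,j)\cdot\mathbf 1[S^g_{ij}<\theta]$. With probability $1-o(1)$, the following hold for every $s$, every map $h:\mathbb F_k\to\mathbb F_k$, every tuple $g$ of permutations, and all $J,J'\subseteq\mathbb F_k$:
$$\mathbb E_{x,y}\Big[P(x,y)\big(Z_s(x,y)-\tfrac12\big)\big(1-P(h(x),h(y))\big)\Big]\ge-\eta,\tag{4.2}$$
$$k^{-2}\sum_{i,j}B^g_{ij}\,(\theta-S^g_{ij})\ge\mu_0/2-\eta,\tag{4.3}$$
$$\sum_{i\in J,\,j\in J'}B^g_{ij}\le|J||J'|/80+\eta k^2.\tag{4.4}$$
Indeed, each inequality concerns a sum of bounded independent terms, one for each edge of $P$. It fails with probability $\exp(-\Omega(\eta^2k^2))=\exp(-\Omega(k^{4/3}))$, and there are only $\exp(O(k\log k))$ inequalities.

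Let $X$ be any fractional partition with all sizes equal to $1/k$. Let $\nu_s(x,i)$ be $1/k$ times the average of $X_i$ over the cloud $(s,x)$. Then $\nu_s$ is a probability distribution on pairs $(x,i)$, and its first marginal is uniform. Its second marginal $b_s$ satisfies $b_s(i)\le r/k$, because $\sum_sb_s(i)=r/k$. Moreover,
$$r^2D_{ij}(X,X)=\sum_s\sum_{x,y}\nu_s(x,i)\,\nu_s(y,j)\,P(x,y)Z_s(x,y).\tag{4.5}$$

For $(x,i)$ and $(y,j)$ drawn independently from $\nu_s$, put
$$e_s=\Pr\big[P(x,y)Z_s(x,y)=1\text{ and }P(i,j)=0\big].$$
The pairs with $P(i,j)=0$ contribute exactly $\sum_se_s$ to $r^2\,\mathrm{viol}(X,X)$.

*Each $\nu_s$ is close to a permutation.* Choose $h(x)\sim\nu_s(\cdot\mid x)$ independently for each $x$, and average (4.2). The terms with $x=y$ vanish, so
$$\Pr[P(x,y)=1,\ P(i,j)=0]\le2e_s+2\eta.$$
By (P1), $\Pr[P(x,y)=1]=1/2-o(1)$ and $\Pr[P(i,j)=1]\le1/2+\sqrt k\,\|b_s\|_2^2\le1/2+r/\sqrt k$. It follows that
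$$\Pr[P(x,y)\ne P(i,j)]\le4e_s+o(1).$$

Let $\mathrm{err}(x,i)=\Pr_{(y,j)\sim\nu_s}[P(x,y)\ne P(i,j)]$. By (P2), $\mathrm{err}(x,i)+\mathrm{err}(x',i)\ge2/5$ whenever $x\ne x'$. Let $\hat g(i)$ minimize $\mathrm{err}(\cdot,i)$. Then $\mathrm{err}(x,i)\ge1/5$ for every $x\ne\hat g(i)$, and so
$$\hat\tau:=\Pr_{\nu_s}[x\ne\hat g(i)]\le20e_s+o(1).$$

Since $x$ is uniform, the image of $\hat g$ has at least $(1-\hat\tau)k$ elements. We can thus turn $\hat g$ into a permutation $g_s$ by changing at most $\hat\tau k$ values. Each change loses probability at most $1/k$. Hence
$$\tau_s:=\Pr_{\nu_s}[x\ne g_s(i)]\le40e_s+o(1).\tag{4.6}$$

*The contribution of the edges of $P$.* Let $g=(g_1,\dots,g_r)$ and $\tau_s(i)=b_s(i)-\nu_s(g_s(i),i)$, so that $\sum_i\tau_s(i)=\tau_s$. By (4.5),
$$r^2D_{ij}(X,X)\le\frac{S^g_{ij}}{k^2}+\sum_s\big(\tau_s(i)b_s(j)+b_s(i)\tau_s(j)\big).$$
By bilinearity, (4.4) extends from indicator vectors to all vectors in $[0,1]^k$. Since $\tau_s(i)$ and $b_s(j)$ lie in $[0,r/k]$, we obtain
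$$\sum_{i,j}B^g_{ij}\,\tau_s(i)b_s(j)\le\tau_s/80+r^2\eta.$$
Together with (4.3) and (4.6), this shows that the pairs with $B^g_{ij}=1$ contribute at least
$$\frac{\mu_0}2-\sum_s\frac{\tau_s}{40}-o(1)\ \ge\ \frac{\mu_0}2-\sum_se_s-o(1)$$
to $r^2\,\mathrm{viol}(X,X)$. Adding the contribution $\sum_se_s$ of the non-edges proves the lemma. ∎

**Lemma 4.3** *If an algorithm makes $Q\le k^{2-2/r}/20$ queries to $G_Z$, then its views under $\mathcal D_0$ and $\mathcal D_1$ are at variation distance less than $1/10$.*

**Proof:** We may assume that the algorithm is deterministic. Each query reads at most one bit $Z_s(x,y)$ with $P(x,y)=1$. Let $m=k(k-1)/4\ge k^2/5$ be the number of edges of $P$.

For a fixed tuple $g$ of automorphisms, these bits fall into $m$ disjoint groups of size $r$, one group for each sum $S^g_{ij}$. Given $g$, the groups are independent, and any $r-1$ bits of a group are uniform. So a view in which no group is read completely has the same probability under $\mathcal D_1$, given $g$, as under $\mathcal D_0$.

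The variation distance is therefore at most the probability that some group is read completely, when $Z\sim\mathcal D_0$ and $g$ is chosen independently of $Z$. Fix $Z$, which fixes the queries. By (P3), the $r$ images of an edge are independent uniform edges. The probability in question is thus at most $m(Q/m)^r\le4^{-r}<1/10$. ∎

### Proof of Theorem 1.3

Since $N\ge k^5$, Lemma 2.3 shows that $\Delta(G_Z)$ and $\mathrm{dist}(G_Z,\mathcal{GP}_\Phi)$ differ by $o(1)$.

For Item 1, take $\theta=1$, so that $\mu_0=2^{-r}$. Let $r$ be the largest integer with $2^{-r}/(4r^2)\ge\epsilon$. Then $r=\Theta(\log(1/\epsilon))$, and $2^{-r}\le1/80$ for small $\epsilon$. By Lemmas 4.1 and 4.2, graphs from $\mathcal D_1$ have the property, whereas graphs from $\mathcal D_0$ are $\epsilon$-far from it with probability $1-o(1)$. By Lemma 4.3, a tester needs more than $k^{2-2/r}/20$ queries.

For Item 2, take $\theta=\lfloor r/2-2\sqrt r\rfloor$ with $r$ large. Then $\Pr[S<\theta]\le e^{-8}<1/80$. By (4.1) and Stirling's formula, $(\mu_0-\mu_1)/(2r^2)=\Omega(r^{-5/2})$. This is at least $3\epsilon$ when $r=\lfloor c\,\epsilon^{-2/5}\rfloor$, for a small absolute constant $c$. An estimator with error $\epsilon$ then distinguishes the two distributions, and Lemma 4.3 applies again. ∎

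## 4.2 Quasi-Polynomial Time Is Necessary

The randomized Exponential Time Hypothesis states that bounded-error algorithms for 3SAT require time exponential in the number of variables.

Braverman, Ko, Rubinstein and Weinstein [BKRW17] proved the following under the deterministic version of the hypothesis. For some constant $\epsilon_0>0$, it takes time $k^{\tilde\Omega(\log k)}$ to distinguish $k$-vertex graphs that have a clique of a given size $\kappa$ from those in which every $\kappa$-vertex subgraph has density at most $1-\epsilon_0$. Their proof is a deterministic reduction from 3SAT. Under the randomized hypothesis it therefore applies to bounded-error algorithms as well.

### Proof of Theorem 1.4

Let $F$ be such a graph on $[k]$. We may assume $\kappa\ge2/\epsilon_0$, since otherwise exhaustive search takes polynomial time. Let $\Phi$ allow each part any size in $[0,1/\kappa]$. Set $I_{ij}=\{0\}$ if $i\ne j$ are non-adjacent in $F$, and $I_{ij}=[0,1]$ otherwise. We run the tester on the complete graph $K_N$ with $N=k^5$.

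If $F$ has a $\kappa$-clique, then dividing the vertices evenly among the corresponding parts shows that $K_N\in\mathcal{GP}_\Phi$.

In the other case, let $Q(a)=\sum a_ia_j$, where the sum is over ordered pairs of distinct non-adjacent vertices of $F$. In $K_N$ we have $D_{ij}(X,X)=a_i(X)a_j(X)-\mathbb E[X_iX_j]/N$. Hence $\Delta(K_N)\ge\min_{a\in A}Q(a)-1/N$.

If some coordinate of $a\in A$ lies strictly between $0$ and $1/\kappa$, then so does a second one. The function $Q$ is concave along any line that transfers mass between two coordinates. So one of the two can be moved to $0$ or to $1/\kappa$ without increasing $Q$. Repeating this step shows that the minimum is attained by the uniform vector on some $\kappa$-set, where $Q\ge\epsilon_0/2$.

By Lemma 2.3, $K_N$ is $(\epsilon_0/4)$-far from $\mathcal{GP}_\Phi$ for large $k$. A tester with $\epsilon=\epsilon_0/4$ therefore distinguishes the two cases. ∎

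## 4.3 Further Comments

**Small graphs.** The assumption on $N$ enters the upper bounds only through Lemma 2.3. By (3.4), the algorithm estimates the fractional distance $\Delta(G)$ for every $N$.

**The dependence on $\epsilon$.** We have not optimized the polynomial factors in $1/\epsilon$. The saving over reading the whole sample, which costs $\tilde O(k^2/\epsilon^8)$ queries, appears only when $k$ is large in terms of $\epsilon$.

**The remaining gap.** Write the worst-case query complexity for fixed $\epsilon$ as $k^{2-\gamma(\epsilon)}$, taking the upper limit of the exponent as $k$ grows. For distance estimation, $\gamma$ lies between $\Omega(\epsilon^2)$ and $O(\epsilon^{2/5})$. For testing, it lies between $\Omega(\epsilon^2)$ and $O(1/\log(1/\epsilon))$. Its exact order remains open in both cases.
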